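\documentclass[11pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\cU}{\mathcal U}
\newcommand{\cI}{\mathcal I}
\newcommand{\sph}{\mathcal S^{m-1}}
\newcommand{\sv}{\mathsf s}
\newcommand{\gN}{\mathsf N}
\newcommand{\ug}{\underline\gamma}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks
\begin{document}

\title{Random subspaces and non-convex sets:\\ an asymptotically exact form of Gordon's inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
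\noindent
When does a random subspace come close to a given set? Let $G$ be a $k\times m$ Gaussian matrix with $k\le m$, and $T$ a Borel subset of the unit sphere. Gordon's inequality bounds $\inf_{\sigma\in T}\|G\sigma\|$ from below in terms of the Gaussian width of $T$. It is sharp for convex cones, but not for the union of orthants that governs the injectivity of a random ReLU layer. We determine $\inf_{\sigma\in T}\|G\sigma\|$ for every $T$, up to an error $o(\sqrt m)$ that is uniform in $k$ and $T$. The answer is a Parisi formula: one cuts $T$ into few pieces, and replaces the Gaussian width of each piece by a width measured along a Brownian motion. No cutting is needed when $T$ is an orbit of a compact group of isometries. When $k/m\to\rho\in(0,1)$, this gives a necessary and sufficient condition for a random subspace of codimension $k$ to pass within vanishing distance of $T$. The proof requires neither convexity nor a product structure, and does not use the Ghirlanda--Guerra identities.
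\end{abstract}

\section{Introduction}

How well does a Gaussian matrix preserve the vectors of a given set? For $1\le k\le m$, let $G\in\R^{k\times m}$ have i.i.d.\ standard normal entries. For a nonempty Borel subset $T$ of the unit sphere $\sph$, we study the restricted minimum singular value
\[
\sv(T):=\inf_{\sigma\in T}\|G\sigma\|.
\]
Gordon's inequality \cite{Gor88} states that
\begin{equation}\label{gordon}
\E\,\sv(T)\ge\sqrt k-w(T)-1,\qquad w(T):=\E\sup_{\sigma\in T}g\cdot\sigma,
\end{equation}
with $g$ a standard Gaussian vector. When $T$ is the trace of a convex cone on the sphere, $(\sqrt k-w(T))_+$ is the true value to leading order \cite{TOH15}. This paper finds the true value for arbitrary $T$, at the scale $\sqrt m$.

\subsection{Injectivity and non-convex random geometry}

If $T$ is the set of normalized differences of points of a set $\mathcal X\subseteq\R^m$, then $1/\sv(T)$ is the Lipschitz constant of the inverse of $G$ on $\mathcal X$. Thus $\sv(T)$ decides whether a class of signals can be stably recovered from Gaussian measurements. For sparse vectors, low-rank matrices or the range of a neural network, the cone over $T$ is not convex.

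The injectivity of a ReLU layer leads to the same geometry. For a Gaussian $W\in\R^{m\times n}$ with $m\ge n$, the map $x\mapsto\mathrm{ReLU}(Wx)$ is injective exactly when the range of $W$ contains no nonzero vector with fewer than $n$ positive coordinates (up to a null event). Maillard, Bandeira, Belius, Dokmani\'c and Nakajima \cite{MBB} pointed out that the phase transition theory of \cite{ALMT} does not cover this non-convex cone. They proved that Gordon's inequality gives injectivity for $m/n>7.65$, which refutes a prediction from integral geometry. They also predicted, by the replica method, a true threshold near $6.698$. Their work suggests that what is missing from the geometry of non-convex cones is replica symmetry breaking. We show that a single formula of this type holds for all sets.

\subsection{Brownian widths}

\paragraph{Notation --} We write $\|\cdot\|$ for the Euclidean and operator norms, and $D(\cdot\|\cdot)$ for relative entropy. Time integrals without limits are over $[0,1]$, and $\|c\|_2^2=\int c^2$. The standard Gaussian law on vectors or matrices is $\gN$.

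\paragraph{Strategies and profiles --} A \emph{strategy} on $S\subseteq\sph$ consists of a filtered probability space, a Brownian motion $(B_s)_{s\le1}$ in $\R^m$ for the filtration $(\cF_s)$, and a random point $\sigma\in S$. The point need not be $\cF_1$-measurable. We set $M_s:=\E[\sigma\mid\cF_s]$.

A \emph{profile} is a function $c=1/\lambda$, where $\lambda:[0,1]\to(0,\infty)$ is concave, non-increasing and Lipschitz. We write $\gamma:=-\lambda'$, so that $\gamma$ is non-decreasing and $c'=\gamma c^2$. The function $\gamma$ plays the role of Parisi's order parameter. Define
\begin{align}
w_c(S)&:=\sup_{\text{strategies on }S}\Big\{\E\Big[\sigma\cdot\int c\,dB\Big]-\frac{\sqrt k}2\int\E\|\sigma-M_s\|^2\,dc(s)\Big\},\label{width}\\
\cE_c(S)&:=\frac{\sqrt k}2\Big(c(0)+\int c\Big)-w_c(S),\qquad\qquad
\cE(S):=\sup_{\|c\|_2\le1}\cE_c(S).\label{energy}
\end{align}
In \eqref{width}, a player picks a point of $S$ correlated with a Brownian motion, and pays for remaining undecided. Since $\cE_c$ is homogeneous in $c$, we have $\cE\ge0$. The profile $c\equiv1$ gives $\cE_c(S)=\sqrt k-w(S)$, which is Gordon's bound.

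Like the Gaussian width, $w_c(S)$ is a Gaussian integral of the support function. Suppose that $\gamma=\gamma_j>0$ on consecutive intervals $I_1,\dots,I_K$, and let $v_j=k\int_{I_j}c^2$. The zero-temperature limit of Lemma~\ref{basic} below gives $\sqrt k\,w_c(S)=\Phi_0(0)-\frac k2\int dc$, where
\[
\Phi_K(x)=\sup_{\sigma\in S}x\cdot\sigma,\qquad
\Phi_{j-1}(x)=\frac1{\gamma_j}\log\E\exp\{\gamma_j\Phi_j(x+\sqrt{v_j}\,g)\}.
\]

\subsection{Related work}

\paragraph{Convex cones --} Amelunxen, Lotz, McCoy and Tropp \cite{ALMT} located the transition for every convex cone at its statistical dimension; see also \cite{MT14}. The converse to Gordon's min--max theorem in \cite{TOH15} also requires convexity.

\paragraph{Spin glasses --} Stojnic improved on Gordon's bound by exponential tilting \cite{Sto13}, and proposed a multi-level version whose exactness rests on stationarity and concentration hypotheses \cite{Sto23}. Mourrat \cite{Mou21} proved a one-sided bound for bipartite models, in the line of Guerra's bound \cite{Gue03}. Exact formulas for the free energies of the spherical and Ising perceptrons were obtained in \cite{OAI}. Xie \cite{Xie} proved the variational formula for the injectivity threshold conjectured in \cite{MBB}, by a cavity argument in the dimension combined with ultrametricity. These are the results closest to ours. They concern the sphere and the cube, which come in families indexed by the dimension. To our knowledge, no exact formula was known for general sets.

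\paragraph{Tools from earlier work --} The control representation of the Parisi PDE is due to Auffinger and Chen \cite{AC15}; see also \cite{JT16,Che23}. Variational problems over martingales similar to \eqref{width} appear in \cite{EMS21,Mou23,MZ24}. We bound conditional covariances as in stochastic localization \cite{Eld20}. Prescribing the law of the configuration goes back to Fernique \cite{Fer76}. We also use quiet planting \cite{ACO08,KZ09}, and a second-moment argument for random projections from \cite{DF84}.

\subsection{Main results}

Different parts of a set may call for different profiles. We therefore let
\[
\cE^\star(T):=\sup\Big\{\min_i\cE(T_i)\;:\;(T_i)\text{ a partition of $T$ into at most $m$ nonempty Borel sets}\Big\}.
\]

\begin{theorem}[Parisi formula for an arbitrary set]\label{main}
There is a universal sequence $\eps_m\to0$ such that, for all $1\le k\le m$ and every nonempty Borel set $T\subseteq\sph$,
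\[
\big|\E\,\sv(T)-\cE^\star(T)\big|\le\eps_m\sqrt m .
\]
For an accuracy $\eta\sqrt m$ and $m$ large, a number of pieces depending only on $\eta$ suffices.
\end{theorem}

Since $\sv(T)$ is a $1$-Lipschitz function of $G$, it deviates from its mean by more than $u$ with probability at most $2e^{-u^2/2}$. The theorem is informative when $k$ is proportional to $m$. For homogeneous sets, the partition can be dropped.

\begin{theorem}[Orbits]\label{orbit}
If $T\subseteq\sph$ is an orbit of a closed subgroup of $O(m)$, then $|\E\,\sv(T)-\cE(T)|\le\eps_m\sqrt m$ for all $1\le k\le m$, again with a universal sequence $\eps_m\to0$.
\end{theorem}

This covers the hypercube, every binary linear code viewed as a subset of the hypercube, and the matrices with prescribed singular values. Next we state the geometric form of Theorem~\ref{main}.

\begin{corollary}[Escape through a non-convex mesh]\label{mesh}
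Let $k/m\to\rho\in(0,1)$, let $V$ be a uniformly random subspace of $\R^m$ of codimension $k$, and let $T_m\subseteq\sph$ be nonempty Borel sets. If $\cE^\star(T_m)/\sqrt m\to0$, then $\mathrm{dist}(T_m,V)\to0$ in probability. If $\liminf\cE^\star(T_m)/\sqrt m>0$, then $\mathrm{dist}(T_m,V)$ is bounded away from zero with probability tending to one.
\end{corollary}

For permutations of a vector, the formula becomes one-dimensional. For a unit vector $y$, let $\mu_y$ be the empirical law of the coordinates of $\sqrt m\,y$. For a law $\mu$ on $\R$ with second moment at most one, let
\[
e_\rho(\mu):=\sup_{\|c\|_2\le1}\ \inf_{Y\sim\mu}\Big\{\frac{\sqrt\rho}2\Big(c(0)+\int c+\int\E\,\mathrm{Var}(Y\mid\cF_s)\,dc(s)\Big)-\E\Big[Y\int c\,dB\Big]\Big\}.
\]
The infimum is over filtered spaces carrying a real Brownian motion $B$ and a variable $Y$ of law $\mu$.

\begin{corollary}[Empirical laws in a random subspace]\label{laws}
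Let $k/m\to\rho\in(0,1)$, let $V$ be as above, and let $\mathfrak F_\rho:=\{\mu:e_\rho(\mu)=0\}$.
\begin{itemize}
\item[(i)] If $\mu_{y_m}\to\mu$ weakly and $T_m$ is the set of permutations of $y_m$, then $\sv(T_m)/\sqrt m\to e_\rho(\mu)$ in $L^1$.
\item[(ii)] Let $\mathcal O$ be a weakly open set of laws. If $\mathcal O$ meets $\mathfrak F_\rho$, then with probability tending to one, $\mu_y\in\mathcal O$ for some unit $y\in V$. If $\mathcal O$ contains $\mathfrak F_\rho$, then with probability tending to one, $\mu_y\in\mathcal O$ for all unit $y\in V$.
\end{itemize}
\end{corollary}

Part (ii) describes all one-dimensional projections of a Gaussian point cloud, a problem studied in \cite{BKN18,MZ24}. For a ReLU layer with $m/n\to\alpha>1$, take $\rho=1-1/\alpha$. With probability tending to one, the layer is injective if $\mu(0,\infty)>1/\alpha$ for all $\mu\in\mathfrak F_\rho$, and it is not injective if $\mu[0,\infty)<1/\alpha$ for some $\mu\in\mathfrak F_\rho$. For this particular cone, the threshold was already determined in \cite{Xie}.

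\subsection{Structure of the paper and open problems}

Both halves of the proof exchange rows of $G$ for variance of the Brownian motion. Section~\ref{sec2} shows that every profile gives a lower bound on $\sv$. Section~\ref{sec3} proves the converse, using three facts.
\begin{itemize}
\item[(i)] Given the configuration, the field has a log-concave law. This lets us cut any set into few pieces on which the relevant statistics concentrate.
\item[(ii)] The Parisi functional is strongly convex in the variable $c=1/\lambda$.
\item[(iii)] On such a piece, a block of $\eps m$ rows can be planted at little entropy cost. By (ii), cutting the piece again after seeing these rows gains almost nothing.
\end{itemize}
Auxiliary lemmas are proved in Appendix~\ref{appA}. Theorem~\ref{orbit} and the corollaries are proved in Appendix~\ref{appB}.

\paragraph{Rates and small $k$ --} We obtain no explicit rate for $\eps_m$. It would be interesting to reach an error $o(\sqrt k)$ that does not depend on $m$.

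\paragraph{Exact intersections --} Corollary~\ref{mesh} is about distances. Exact intersection also depends on arbitrarily fine scales of $T$, as a countable dense set shows, and we do not characterize it.

\section{The hierarchy of lower bounds}\label{sec2}

\subsection{Thermal relaxation}

Fix $A,\tau>0$ and $0<\ug<\beta$. Let $T\subseteq\sph$ be finite with $|T|\le e^{Am}$, let $S\subseteq T$ be nonempty, and let $H:T\to\R$. Let $c$ be a profile with $\ug\le\gamma\le\beta$. We take $\gamma$ right-continuous, set $\gamma(1):=\beta$, and write $\gamma(s)=\ug+\zeta([0,s])$ for a measure $\zeta$ on $[0,1]$. For $t>0$, let $\Phi$ solve the Parisi PDE
\[
\partial_s\Phi+\frac{tc^2}2\big(\Delta\Phi+\gamma\|\nabla\Phi\|^2\big)=0,\qquad
\Phi(1,x)=\frac1\beta\log\sum_{\sigma\in S}e^{\beta(H(\sigma)+x\cdot\sigma)}.
\]
We use its standard properties \cite{AC15,JT16,Che23}. The function $\Phi$ is convex in $x$, and $\|\nabla\Phi\|\le1$. Its spatial derivatives of positive order are bounded and continuous, and It\^o's formula applies to $\Phi$ and to these derivatives. The parameter $t$ counts the rows that have been replaced by the Brownian field. Set
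\[
\Psi_t(S,H,c):=\Phi(0,0),\qquad \cP_t(S,H,c):=\Psi_t(S,H,c)-\frac t2\,\Xi(c),\qquad\Xi(c):=c(1)+\int c-\int c^2,
\]
and $\cP_t(\emptyset,H,c):=-\infty$.

Let $\pi_x(\sigma)\propto e^{\beta(H(\sigma)+x\cdot\sigma)}$ on $S$. The \emph{Gibbs strategy} uses the Brownian filtration, solves
\[
dX_s=\sqrt t\,c\,dB_s+tc'\,\nabla\Phi(s,X_s)\,ds,\qquad X_0=0,
\]
and draws $\sigma$ from $\pi_{X_1}$. For this strategy $M_s=\nabla\Phi(s,X_s)$, since the right side is a martingale with the correct terminal value. The \emph{Gibbs law} $P$ is the law of $(X,\sigma)$. The processes $X$ and $B$ generate the same filtration.

For any strategy, write $q(s):=\E\|M_s\|^2$, $a(s):=\E[\sigma\cdot B_s]$ and $\Sigma_s:=\mathrm{Cov}(\sigma\mid\cF_s)$. Let $\tilde\pi$ be the conditional law of $\sigma$ given $\cF_1$. Constants $C$ may depend on $A,\tau,\ug,\beta,c(1)$, and estimates involving them are for $\tau m\le t\le3m$.

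\begin{lemma}[Control representation]\label{basic}
(i) Take any strategy on $S$ and any square-integrable progressive process $u$. With $Y_s=\sqrt t\int_0^sc\,dB+t\int_0^sc'u$,
\begin{multline}\label{verif}
\Psi_t-\E\Big[H(\sigma)+Y_1\cdot\sigma-\frac t2\int c'\|u\|^2-\frac1\beta\log\tilde\pi(\sigma)\Big]\\
=\frac t2\,\E\int c'\|u_s-\nabla\Phi(s,Y_s)\|^2ds+\frac1\beta\,\E D(\tilde\pi\|\pi_{Y_1}).
\end{multline}
Consequently the Gibbs strategy attains the maximum in
\begin{equation}\label{var}
\Psi_t(S,H,c)=\max_{\text{strategies on }S}\Big\{\E\Big[H(\sigma)-\frac1\beta\log\tilde\pi(\sigma)\Big]+\sqrt t\int c\,da+\frac t2\int q\,dc\Big\}.
\end{equation}
(ii) For the Gibbs strategy, $q$ is continuous, $\int\E\|\Sigma_s\|^2ds\le C/m$, and $a'=\sqrt t\,c\chi$, where
\[
\chi(s):=\int_s^1\gamma\,dq+\beta(1-q(1))=\beta-\gamma(s)q(s)-\int_{(s,1]}q\,d\zeta .
\]
The map $t\mapsto\cP_t$ is Lipschitz on $[0,\infty)$, with a constant $C_0$ depending only on $\beta$ and $c(1)$. For almost every $t$,
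\begin{equation}\label{dt}
2\,\partial_t\cP_t=\int c^2(1+\chi)+\int q\,dc-c(1)-\int c .
\end{equation}
\end{lemma}

Since $\E\|\sigma-M_s\|^2=1-q(s)$, comparing \eqref{var} with \eqref{energy} gives
\begin{equation}\label{zero}
0\le\cP_k(S,0,c)-\Big(\frac k2\|c\|_2^2-\sqrt k\,\cE_c(S)\Big)\le\frac{Am}\beta .
\end{equation}
The Lipschitz bound gives
\begin{equation}\label{small}
\big|\cP_t(S,H,c)-\max_SH\big|\le Am/\beta+C_0t .
\end{equation}

Let $Q$ be a law with $D_+:=D(Q\|P)<\infty$, and let $D_s$ be the relative entropy of the restrictions to $\cF_s$. Define
\begin{align*}
\cI_\gamma(Q)&:=\int\frac{dD_s}{\gamma(s)}+\frac{D_+-D_1}\beta\ \in\ \Big[\frac{D_+}\beta,\frac{D_+}{\ug}\Big],\\
\Lambda(t,c)&:=\sqrt t\Big(\sigma\cdot\int c\,dB-\int cM\cdot dB\Big)+t\int\Big(M_s\cdot\sigma-\frac12\|M_s\|^2\Big)dc(s).
\end{align*}
Here $B$ and $M$ are those of $P$, whatever the arguments of $\Lambda$.

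\begin{lemma}[Change of measure]\label{change}
Let $P$ be the Gibbs law of $(t,S,H,c)$.

(i) For any other admissible parameters $(\tilde t,\tilde S,\tilde H,\tilde c)$, and any $Q$ as above with $Q(\sigma\in\tilde S)=1$,
\[
\Psi_{\tilde t}(\tilde S,\tilde H,\tilde c)\ge\Psi_t(S,H,c)+\E_Q\big[(\tilde H-H)(\sigma)+\Lambda(\tilde t,\tilde c)-\Lambda(t,c)\big]-\cI_{\tilde\gamma}(Q).
\]
(ii) We have $\E_Q\int\|\E_Q[\sigma\mid\cF_s]-M_s\|^2ds\le C\,D(Q\|P)/m$.

(iii) If $Q$ is the Gibbs law of $(t,S,H+\phi,c)$, then
\[
\Psi_t(S,H+\phi,c)-\Psi_t(S,H,c)=\E_Q\phi-\cI_\gamma(Q)\ge\E_P\phi .
\]
\end{lemma}

Taking $Q=P(\cdot\mid\sigma\in\tilde S)$ in (i), and omitting $H$ and $c$ from the notation, we get
\begin{equation}\label{union}
\Psi_t(\tilde S)\ge\Psi_t(S)+\frac{\log P(\sigma\in\tilde S)}{\ug},\qquad\text{hence}\qquad
\Psi_t\Big(\bigcup_{i\le N}S_i\Big)\le\max_i\Psi_t(S_i)+\frac{\log N}{\ug}.
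\end{equation}

\subsection{The contribution of one row}

A \emph{schedule} is a list $0\le q_0\le\dots\le q_{K+1}=1$ together with $\ug\le\gamma_1\le\dots\le\gamma_{K+1}\le\beta$. Let $\ell$ be the continuous function with $\ell(1)=1$, slope $-\gamma_j$ on $[q_{j-1},q_j]$, and slope $0$ on $[0,q_0]$. With $\ell_j:=\ell(q_j)$, set
\[
f_j(y):=-\frac{y^2}{2\ell_j}-\sum_{i>j}\frac1{2\gamma_i}\log\frac{\ell_{i-1}}{\ell_i},\qquad
F_j(y_0,\dots,y_j):=\sum_{i=1}^j\gamma_i\big[f_i(y_i)-f_{i-1}(y_{i-1})\big].
\]
A Gaussian integral gives $\E e^{\gamma_jf_j(y+\sqrt{q_j-q_{j-1}}Z)}=e^{\gamma_jf_{j-1}(y)}$ for a standard normal $Z$. Hence $(e^{F_j})_j$ is a martingale of mean one when $(y_j)$ is centered Gaussian with covariance $(q_{i\wedge j})$. Let $\omega_j:=1/\gamma_j-1/\gamma_{j+1}\ge0$ for $1\le j\le K$, and $\omega_{K+1}:=1/\gamma_{K+1}$. Then
\begin{equation}\label{abel}
\sum_{j\ge1}\omega_jF_j=-\frac12y_{K+1}^2-f_0(y_0),\qquad\qquad\mathsf v:=\E f_0(y_0)=-\frac12\int\frac{du}{\ell(u)} .
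\end{equation}

We will use the following \emph{stability property}. The $F_j$ are quadratic forms plus constants, and the finiteness of a Gaussian integral of an exponentiated quadratic form is an open condition. Schedules with bounded $K$ form a compact set. Hence there is $p>1$ such that $\E e^{pF_j}$ is bounded, uniformly over these schedules and over all covariances in a fixed neighborhood of $(q_{i\wedge j})$. On that neighborhood, the expectation of $e^{F_j}$ times a polynomial is uniformly continuous in the covariance and the schedule.

The next lemma is a tangent inequality for the convex functional $-\mathsf v$.

\begin{lemma}\label{tangent}
Let $c=1/\lambda$ be a profile. Let $q$ be Lipschitz and non-decreasing with $q(0)=0$ and $q(1)=1$, and let $l(s):=1+\int_s^1\gamma\,dq$. Then
\[
-\int\frac{dq}l\le\int c^2l+\int q\,dc-c(1)-\int c .
\]
\end{lemma}

\subsection{Replacing the field by rows}

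For a block $\mathbf G\in\R^{r\times m}$ with rows $g_1,\dots,g_r$, write $\phi_{\mathbf G}(\sigma):=-\frac12\|\mathbf G\sigma\|^2$.

\begin{proposition}\label{block}
Fix a profile whose $\gamma$ is continuous on $[0,1]$, with $\gamma\ge\ug$ and $\gamma(1)=\beta$. For every $\eta>0$ there is an integer $r$ such that, for $m$ large, all $T$ and $H$, and almost all $t\in[\tau m,3m]$,
\[
\E\,\cP_t(T,H+\phi_{\mathbf G},c)-\cP_t(T,H,c)\le r\,\partial_t\E\,\cP_t(T,H+\phi_{\mathbf G},c)+\eta r,\qquad\mathbf G\sim\gN .
\]
\end{proposition}

\begin{proof}
We choose $K$ large, then $\theta$ small, then $r$ large, and let $m\to\infty$. Let $P$ and $Q_{\mathbf G}$ be the Gibbs laws for $H$ and $H+\phi_{\mathbf G}$. Let $\hat P=\gN\otimes P$ and $\hat Q=\gN(d\mathbf G)\,Q_{\mathbf G}$. Since $\phi_{\mathbf G}\le0$ and $\E_{\hat P}\phi_{\mathbf G}=-r/2$, Lemma~\ref{change}(iii) gives $D(\hat Q\|\hat P)\le\beta r/2$.

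Let $M$ be the martingale of $P$, and $M^{\mathbf G}$ that of $Q_{\mathbf G}$. By Lemmas~\ref{basic}(ii) and~\ref{change}(ii), there are times $s_j\in(\frac{j-1}K,\frac jK)$, $1\le j\le K$, at which
\[
\E_P\|\Sigma_{s_j}\|=o(1),\qquad\E_{\hat Q}\|M^{\mathbf G}_{s_j}-M_{s_j}\|^2=o(1).
\]
Set $U_0=0$, $U_j=M_{s_j}$, $U_{K+1}=\sigma$, $s_{K+1}=1$ and $\gamma_j=\gamma(s_j)$. For $1\le i<j$ we have $\E_P|U_i\cdot(U_j-U_i)|^2\le\E_P\|\Sigma_{s_i}\|$. So the Gram matrix of $(U_j)$ approaches, in $P$-probability, the compact set of matrices $(q_{i\wedge j})$ with $0=q_0\le\dots\le q_{K+1}=1$. The same holds under $\hat Q$, because $D(\hat Q\|\hat P)$ is bounded.

Fix a finite $\theta/2$-net of these lists. Outside an event of $\hat Q$-probability $o(1)$, we can choose a random element $\mathbf q^*$ of the net that matches the Gram matrix within $\theta$. On the exceptional event we choose it arbitrarily.

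For $\mathbf q$ in the net, let $F_j^{\mathbf q}=\sum_{i\le r}F_j(g_i\cdot U_0,\dots,g_i\cdot U_j)$. Let $\Omega^{\mathbf q}_j$ be the event that the Gram matrix of $U_0,\dots,U_j$ matches $\mathbf q$ within $\theta$. By the stability property, $\E_{\hat P}[e^{F_j^{\mathbf q}};\Omega_j^{\mathbf q}]\le e^{r\,o_\theta(1)}$. Let $D_j$ be the relative entropy of $\hat Q$ with respect to $\hat P$ on the $\sigma$-field generated by $\mathbf G$ and $\cF_{s_j}$, and let $D_{K+1}=D(\hat Q\|\hat P)$. Apply the Donsker--Varadhan inequality to the test function $\log(1+\sum_{\mathbf q}e^{F_j^{\mathbf q}}\mathbf 1_{\Omega_j^{\mathbf q}})$. It yields
\[
\E_{\hat Q}\big[F_j^{\mathbf q^*};\Omega^{\mathbf q^*}_{K+1}\big]\le D_j+r\,o_\theta(1)+C_{K,\theta}.
\]
Since $\gamma$ is non-decreasing, $\E\,\cI_\gamma(Q_{\mathbf G})\ge\sum_j\omega_jD_j$. Sum the last display with the weights $\omega_j$, and use \eqref{abel}, $\phi_{\mathbf G}\le0$ and $|\mathsf v|\le1/2$. By Lemma~\ref{change}(iii), the left side of the proposition is at most $r\,\E_{\hat Q}\mathsf v(\mathbf q^*)+\eta r/2$.

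Now apply Lemma~\ref{tangent} to the piecewise linear function through $(0,0)$ and the points $(s_j,q_j^*)$. Use the profile with slopes $\gamma_j$ and the same terminal value as $c$. The left side of that lemma is $2\mathsf v(\mathbf q^*)$, and its right side is affine in $\mathbf q^*$. Moreover $\E_{\hat Q}q_j^*=\bar q(s_j)+O(\theta)+o(1)$, where $\bar q(s)=\E_{\hat Q}\|M_s^{\mathbf G}\|^2$.

The expected right side therefore approximates \eqref{dt} evaluated at $\bar q$. Indeed, all the functions involved are monotone, so the error is at most $C$ times the sum of $1/K$ and the largest oscillation of $\gamma$ between consecutive $s_j$, plus $C_K\theta+o(1)$. Finally, \eqref{dt} is affine in $q$, so its value at $\bar q$ is $2\partial_t\E\,\cP_t(T,H+\phi_{\mathbf G},c)$.
\end{proof}

\begin{lemma}[Finitely many profiles suffice]\label{finite}
The map $c\mapsto\cE_c(S)$ is $3\sqrt m$-Lipschitz for the norm $|c(0)|+\int|c'|$. For every $\eta>0$ there is a finite set $\mathcal K_\eta$ of profiles, with $\|c\|_2\le1$ and $\gamma$ continuous and positive, such that for all $k\le m$ and all $S$,
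\[
\cE(S)\le\max_{c\in\mathcal K_\eta}\cE_c(S)_++\eta\sqrt m .
\]
\end{lemma}

\begin{proposition}[Every profile gives a bound]\label{lower}
Uniformly over $k\le m$ and nonempty Borel sets $S\subseteq\sph$, we have $\E\,\sv(S)\ge\cE(S)-o(\sqrt m)$.
\end{proposition}

\begin{proof}
First let $T$ and $c$ be as in Proposition~\ref{block}, with $\tau\le1$. Let $f(n,t)$ be the average, over $u\in[t,t+\sqrt m]$, of $\E\,\cP_u(T,\phi_{\mathbf G},c)$, where $\mathbf G$ has $n$ Gaussian rows. Then $\partial_tf$ is $(2C_0/\sqrt m)$-Lipschitz in $t$. So Proposition~\ref{block} gives
\[
f(n+r,t-r)\le f(n,t)+\eta r+C_0r^2/\sqrt m .
\]
Iterate this $\lfloor k/r\rfloor$ times from $(0,k+\tau m)$, and use \eqref{small} and the Lipschitz bound in $t$. Adding the remaining rows only increases $\sv(T)$. Since $\eta$ and $\tau$ are arbitrary, $-\frac12\E\,\sv(T)^2\le\cP_k(T,0,c)+o(m)$.

Now let $c$ be any fixed profile with $\gamma$ continuous and positive. Let $T\subseteq S$ be an $\eps$-net of $S$ with $|T|\le(3/\eps)^m$. Then $\sv(S)\ge\sv(T)-\eps\|G\|$ and $\cE_c(T)\ge\cE_c(S)$. Take $\beta$ large, and raise $\gamma$ continuously to $\beta$ on a very short final interval. By Lemma~\ref{finite}, this changes $\cE_c/\sqrt m$ as little as we wish. From \eqref{zero} we obtain
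\[
\tfrac12\E\,\sv(S)^2\ge\sqrt k\,\cE_c(S)-\tfrac k2\|c\|_2^2-o(m).
\]
Apply this to $\theta c$, with $c\in\mathcal K_\eta$ and $\theta$ in a fine finite grid of $(0,1]$. As $w_c\ge0$, we have $\cE_c(S)\le\sqrt k$, so we may take $\theta$ close to $\cE_c(S)_+/\sqrt k$. Since $\mathrm{Var}\,\sv(S)\le1$, Lemma~\ref{finite} concludes the proof.
\end{proof}

\section{Tightness of the hierarchy}\label{sec3}

In this section we use the class $\cC$ of profiles with $c(1)=1$ and $\ug\le\gamma\le\beta$. It is compact for the distance $d(c,\tilde c):=\int|\gamma-\tilde\gamma|$, and so $d$ and $\|\cdot\|_2$ define the same topology on it. By \eqref{var}, the value of each strategy, and hence $\cP_t$, is $Cm$-Lipschitz for $d$.

The class $\cC$ is also \emph{convex}. Indeed, a weighted harmonic mean of positive concave functions is concave. The remaining constraints read $c(1)=1$, $c'\ge\ug c^2$ and $c'(1^-)\le\beta$, and they are convex.

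\subsection{Pure sets}

Call a random variable \emph{$x$-concentrated} if its $L^1$ distance to its mean is at most $x$. Given $t$ and $H$, call $S$ \emph{$\xi$-pure} if, for every $c\in\cC$, the Gibbs strategy of $(t,S,H,c)$ satisfies
\[
\int\E\big|\|M_s\|^2-q(s)\big|\,ds\le\xi,\qquad\sup_s\E|\sigma\cdot B_s-a(s)|\le\xi\sqrt m .
\]

\begin{proposition}[Decomposition into pure sets]\label{pure}
For $\xi,A'>0$ there is $C_1$ such that the following holds for $m$ large and $t\in[\tau m,3m]$. Every $T'\subseteq T$ on which $H$ oscillates by at most $A'm$ has a partition into at most $C_1m$ sets that are $\xi$-pure.
\end{proposition}

\begin{proof}
It suffices to find a $\xi$-pure subset containing a fixed fraction of $T'$. One then repeats on the remainder, and uses $|T'|\le e^{Am}$. Let $\eps>0$ be small. Fix a finite $\eps$-net of $\cC$, and a regular grid of times of mesh about $\eps^{1/4}$. In this proof $C$ may depend on $A'$, but not on $\eps$.

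\emph{Step 1: uniform marginals.} Let $\bar c$ be in the net. The function $h\mapsto\Psi_t(T',h,\bar c)$ is convex and at least $\max h$, by \eqref{var}. By Lemma~\ref{change}(iii), its increment in a direction $\phi$ lies between $\E_P\phi$ and $\beta^{-1}\log\E_Pe^{\beta\phi}$. So it is differentiable, and its gradient is the Gibbs law of $\sigma$.

Minimizing $\Psi_t(T',h,\bar c)-|T'|^{-1}\sum_\sigma h(\sigma)$ thus produces an $h$ for which $\sigma$ is uniform on $T'$. Denote the corresponding solution and Gibbs law by $\bar\Phi$ and $\bar P$. Shift $h$ so that $\bar\Phi(0,0)=0$. If $\sigma_0$ maximizes $h$, then for every $\sigma_1\in T'$,
\[
e^{-Am}\le\bar P(\sigma=\sigma_1)\le e^{\beta(h(\sigma_1)-h(\sigma_0))}\,\E_{\bar P}e^{\beta X_1\cdot(\sigma_1-\sigma_0)}\le e^{\beta(h(\sigma_1)-h(\sigma_0))+Cm}.
\]
Hence $h$ oscillates by at most $Cm$.

\emph{Step 2: log-concavity.} By Girsanov's theorem and the PDE, the law of $X$ under $\bar P$ has density $\exp\int\bar\gamma\,d[\bar\Phi(s,X_s)]$ with respect to the law of $\sqrt t\int\bar c\,dB$. Integrate by parts and multiply by $\pi_{X_1}(\sigma)$. The conditional density of $X$ given $\sigma$ is then proportional to
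\[
\exp\Big\{\beta X_1\cdot\sigma-\int_{(0,1]}\bar\Phi(s,X_s)\,\bar\zeta(ds)\Big\},
\]
which is a log-concave function of the path. Apply Pr\'ekopa's theorem to Riemann sums and pass to the limit. Given $\sigma$, the vector $X_s$ has a log-concave density with respect to a Gaussian law of covariance at most $3mI$. By the Bakry--\'Emery criterion \cite{BGL}, the two $1$-Lipschitz statistics
\begin{equation}\label{stats}
\sigma\cdot X_s\qquad\text{and}\qquad\bar\Phi(s,X_s)
\end{equation}
are subgaussian with variance proxy $3m$ around their conditional means given $\sigma$. These means are at most $Cm$ in absolute value. Indeed, both statistics have exponential moments at most $e^{Cm}$ under $\bar P$, and each value of $\sigma$ has probability at least $e^{-Am}$.

\emph{Step 3: the subset.} Classify the points of $T'$ by the values of $H-h$ and of these conditional means, at precision $\eps m$, for all $\bar c$ in the net and all grid times. The number of classes is bounded independently of $m$. Let $S$ be the largest class.

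Let $c\in\cC$, and let $(B,\sigma,M)$ be the Gibbs strategy of $(t,S,H,c)$. Let $\bar c$ be a net point within $\eps$ of $c$. This strategy is optimal for $(S,h,\bar c)$ up to $C\eps m$, because $H-h$ is nearly constant on $S$. By \eqref{union} and Step 1, $\Psi_t(S,h,\bar c)\ge\Psi_t(T',h,\bar c)-o(m)$. So the strategy is also optimal for $(T',h,\bar c)$ up to $C\eps m$.

Let $Y_s=\sqrt t\int_0^s\bar c\,dB+t\int_0^s\bar c'M$. By \eqref{verif} with $u=M$, and by Girsanov's theorem,
\begin{equation}\label{near}
\E\int\|M_s-\nabla\bar\Phi(s,Y_s)\|^2ds\le C\eps,\qquad D\big(\mathrm{Law}(Y,\sigma)\,\|\,\bar P\big)\le C\eps m .
\end{equation}
The Donsker--Varadhan inequality transfers the concentration of \eqref{stats} to $(Y,\sigma)$. Since the conditional means are nearly constant on $S$, both $\sigma\cdot Y_s$ and $\bar\Phi(s,Y_s)$ are $C\sqrt\eps\,m$-concentrated at grid times.

\emph{Step 4: purity.} It\^o's formula gives
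\[
\bar\Phi(s,Y_s)=\sqrt t\int_0^s\bar c\,\nabla\bar\Phi\cdot dB+\frac t2\int_0^s\bar c'\big(\|M\|^2-\|M-\nabla\bar\Phi\|^2\big).
\]
By \eqref{near}, $\int_0^s\bar c'\|M\|^2$ is $C\sqrt\eps$-concentrated at grid times. Since $1/C\le\bar c'\le C$, the $\bar c'$-weighted average of $\|M\|^2$ over each grid cell is $C\eps^{1/4}$-concentrated. Also $\E|\|M_s\|^2-\|M_u\|^2|\le2|q(s)-q(u)|^{1/2}$. Summing over the cells and using Cauchy--Schwarz, we get $\int\E|\|M_s\|^2-q(s)|\,ds\le C\eps^{1/8}$.

Next, $\int\E|M_s\cdot\sigma-\|M_s\|^2|\,ds=o(1)$ by Lemma~\ref{basic}(ii). From the definition of $Y$, the variable $Z_s:=\sigma\cdot\int_0^s\bar c\,dB$ is therefore $C\sqrt{\eps m}$-concentrated at grid times. Since $\E|Z_s-Z_u|\le\sqrt{m|s-u|}$, it is $C\eps^{1/8}\sqrt m$-concentrated at all times. The same holds for $\sigma\cdot B_s=Z_s/\bar c(s)-\int_0^sZ\,d(1/\bar c)$. Taking $\eps$ small ends the proof.
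\end{proof}

\subsection{The optimal profile}

Let $c$ minimize $\cP_t(S,H,\cdot)$ over $\cC$, and let $P,q,a$ come from its Gibbs strategy. For $u>0$ and $\tilde c\in\cC$, set
\[
L_u(\tilde c):=\E_P\Lambda(u,\tilde c)-\frac u2\,\Xi(\tilde c)=\sqrt u\int\tilde c\,da+\frac u2\int q\,d\tilde c-\frac u2\,\Xi(\tilde c).
\]
This is an affine function of $\tilde c$ plus $\frac u2\|\tilde c\|_2^2$.

\begin{lemma}[Optimality conditions]\label{kkt}
(i) For all $\tilde c\in\cC$, we have $L_t(\tilde c)-L_t(c)\ge\frac t2\|\tilde c-c\|_2^2$.

(ii) If $s\in\mathrm{supp}\,\zeta$, then $q(s)=s$, and $q(s+x)\le s+Cx$ for $0\le x\le(1-s)/2$.

(iii) At $u=t$, we have $\partial_uL_u(c)=-\frac12\int c$.
\end{lemma}

\subsection{Planting a block of rows}

Fix a schedule. Let $e_j:=\E[F_je^{F_j}]$ and $\mathsf z:=\E[y_{K+1}^2e^{F_{K+1}}]$, both under the covariance $(q_{i\wedge j})$. Then $e_0=0$. By \eqref{abel} and the martingale property,
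\begin{equation}\label{budget}
-\frac{\mathsf z}2-\sum_{j\ge1}\omega_je_j=\mathsf v .
\end{equation}
Say that $U=(U_0,\dots,U_{K+1})\in(\R^m)^{K+2}$ is \emph{$\upsilon$-regular} if $|U_i\cdot U_j-q_{i\wedge j}|\le\upsilon$ for all $i,j$. For such $U$, with $\upsilon$ small, define a probability law on $\R^m$ by
\[
\gN_U(dg)\propto e^{F_{K+1}(g\cdot U_0,\dots,g\cdot U_{K+1})}\,\gN(dg).
\]
By the stability property, $\log(d\gN_U/d\gN)$ has a bounded second moment under $\gN_U$, and $\E_{\gN_U}(g\cdot U_{K+1})^2\to\mathsf z$ as $\upsilon\to0$. The next lemma says that tilts in unpredictable directions average out.

\begin{lemma}[Quiet directions]\label{quiet}
For $\eta>0$ and $K_0$ there is $\upsilon>0$ with the following property. Take a schedule with $K\le K_0$, and $0\le j\le K+1$. Let $U$ be random and $\upsilon$-regular, with $U_0,\dots,U_j$ deterministic. Suppose that, for an independent copy $U'$, with probability at least $1-\upsilon$ we have $|U_i\cdot U'_{i'}-q_j|\le\upsilon$ for all $i,i'>j$. Then $D(\E\,\gN_U\|\gN)\le e_j+\eta$.
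\end{lemma}

For a finite set $\cN\subseteq\cC$, define the potential
\[
\cU_t(H):=\min_{\kappa:T\to\cN}\ \max_{\tilde c\in\cN}\ \cP_t\big(\kappa^{-1}(\tilde c),H,\tilde c\big).
\]
We think of $\kappa$ as a coloring of $T$ by profiles. The following proposition is the core of the paper.

\begin{proposition}[One step]\label{step}
For every small enough $\eps>0$, depending on $A,\tau,\ug,\beta$, there is a finite $\cN\subseteq\cC$ such that the following holds for $m$ large. For all $T$ and $H$, all integers $r\in[\eps m/3,\eps m]$ and all $t\in[\tau m+r,3m]$, there is a law $\nu$ on $\R^{r\times m}$ with
\[
D(\nu\|\gN)\le\ug\,r,\qquad\E_{\mathbf G\sim\nu}\,\cU_{t-r}(H+\phi_{\mathbf G})\ge\cU_t(H)-\ug\,r .
\]
\end{proposition}

\begin{proof}
We choose small parameters in the following order: $\eta$, $\theta$, $\eps$, the mesh of a net $\cN$ of $\cC$, and $\xi$. Then we take $m$ large. The constants $C$ do not depend on these parameters.

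\emph{Step 1: reduction to a pure set.} Apply Proposition~\ref{pure} to $\{H\ge\max H-A'm\}$, with $A'$ a large constant. Color each pure set by a net point closest to its optimal profile, and give one arbitrary color to the remaining points. By \eqref{small}, these remaining points have a smaller $\cP_t$ than the pure set containing a maximizer of $H$. By \eqref{union}, merging sets of the same color costs $O(\log m)$. Hence there is a $\xi$-pure set $S$, with optimal profile $c$, such that
\begin{equation}\label{choice}
\cP_t(S,H,c)\ge\cU_t(H)-\eta r .
\end{equation}
Let $P$ be its Gibbs law.

\emph{Step 2: the schedule.} Let $Z=\mathrm{supp}\,\zeta\cap[0,1-4\theta]$, and suppose for now that $Z\ne\emptyset$. Put $q_0=\min Z$ and
\[
q_{j+1}=\max\{s\in Z:\zeta((q_j,s))\le\ug\},
\]
until $q_K=\max Z$. The sequence increases strictly, and $\zeta((q_j,q_{j+1}])\ge\ug$ except possibly at the last step. So $K\le\beta/\ug+1$. Put $q_{K+1}=1$ and $\gamma_j=\gamma(q_{j-1})$. Then $0\le\gamma+\ell'\le\ug$ almost everywhere on $[0,1-4\theta]$, so $0\le\lambda-\ell\le\ug+4\beta\theta$. Since $\ell\ge1$, for $\theta\le\eta$ we get
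\begin{equation}\label{value}
\mathsf v\ge-\frac12\int c-\frac{\ug}2-C\eta .
\end{equation}

\emph{Step 3: regular paths.} Let $\upsilon=\theta^{1/4}$. For $j\le K$ set $s_j=q_j+\theta$ and $U_j=M_{s_j}$, and set $U_{K+1}=\sigma$. Define
\[
\Omega_j:=\Big\{\sup_{s\in[q_j,q_j+2\theta]}\|M_s-M_{q_j}\|\le\upsilon\Big\},\qquad
\Omega:=\{U\text{ is }5\upsilon\text{-regular}\}\cap\bigcap_{j\le K}\Omega_j .
\]
By Doob's inequality and Lemma~\ref{kkt}(ii), $P(\Omega_j^c)\le C\sqrt\theta$.

By purity and Lemma~\ref{basic}(ii), each interval $[q_j,q_j+2\theta]$ contains a time $u_j$ at which $\E|\|M_{u_j}\|^2-q(u_j)|+\E\|\Sigma_{u_j}\|\le\xi/\theta$. Thus, for $\xi$ small, the Gram matrix of $(M_{u_0},\dots,M_{u_K},\sigma)$ is within $C\theta$ of $(q_{i\wedge j})$ with probability at least $3/4$. On $\Omega_j$ we have $\|U_j-M_{u_j}\|\le2\upsilon$. Therefore $P(\Omega)\ge1/2$.

We claim that there is $c_\theta>0$ such that, for $i>j$ and every $\cF_{s_j}$-measurable vector $x$ with $\|x\|\le1$,
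\begin{equation}\label{expo}
P(E)\le e^{-c_\theta m},\qquad\text{where }E:=\Omega_j\cap\{x\cdot(U_i-U_j)>3\upsilon\}.
\end{equation}
If $i\le K$ and $s_i\le q_j+2\theta$, then $E$ is empty. Otherwise, assuming $P(E)>0$, let $Q=P(\cdot\mid E)$. We have $\E_Q[x\cdot\sigma]=\E_Q[x\cdot U_i]$, since $E\in\cF_{s_i}$ when $i\le K$. For $s\in[s_j,s_j+\theta]$ it follows that
\[
\E_Q\big[x\cdot(\E_Q[\sigma\mid\cF_s]-M_s)\big]=\E_Q[x\cdot(U_i-M_s)]\ge\upsilon .
\]
Lemma~\ref{change}(ii) then gives $\theta\upsilon^2\le Cm^{-1}\log(1/P(E))$, which proves \eqref{expo}.

\emph{Step 4: the planted law.} Under $\hat P$, draw $(X,\sigma)$ from $P(\cdot\mid\Omega)$, and then draw the rows $g_1,\dots,g_r$ of $\mathbf G$ independently from $\gN_U$. Let $\nu$ be the law of $\mathbf G$. Let $\mathcal G_j=\cF_{s_j}$ for $j\le K$, and let $\mathcal G_{K+1}$ be generated by $(X,\sigma)$. Let $D_j$ be the relative entropy of $\hat P$ with respect to $P\otimes\gN$ on the $\sigma$-field generated by $\mathcal G_j$ and $\mathbf G$. We claim that
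\begin{equation}\label{info}
D_j\le r(e_j+3\eta),\qquad0\le j\le K+1 .
\end{equation}
By the chain rule,
\[
D_j\le\log2+\sum_{n\le r}\E\,D\big(\E[\gN_U\mid\mathcal G_j,g_{<n}]\,\big\|\,\gN\big).
\]
Let $U'$ be a conditionally independent copy of $U$ given $(\mathcal G_j,g_{<n})$. Compare the law of $(X,\sigma,g_{<n},U')$ with a reference law in which $g_{<n}$ is standard Gaussian and independent of $(X,\sigma)$, while $U'$ is drawn from the same kernel. The relative entropy between the two is at most $Cr$.

Under the reference law, $U'$ is a function of $\mathcal G_j$ and of independent randomness, so \eqref{expo} applies to $x=\pm U'_{i'}$. The event that $|U'_{i'}\cdot(U_i-U_j)|>3\upsilon$ for some $i,i'>j$ thus has reference probability at most $Ce^{-c_\theta m}$. By the entropy inequality, its true probability is at most $C\eps/c_\theta$. Outside this event, $|U_i\cdot U'_{i'}-q_j|\le8\upsilon$.

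Choose $\theta$ so small that Lemma~\ref{quiet} applies with tolerance $8\upsilon$. By Markov's inequality, the hypothesis of that lemma holds for the conditional law of $U$, except with probability $C\eps/(c_\theta\upsilon)$. When it fails, the entropy of the row is still at most $C$, by convexity. Taking $\eps$ small proves \eqref{info}. In particular $D(\nu\|\gN)\le D_0\le3\eta r$.

\emph{Step 5: coloring after seeing the rows.} Let $\kappa_{\mathbf G}$ attain the minimum in $\cU_{t-r}(H+\phi_{\mathbf G})$. Let $\tilde c=\kappa_{\mathbf G}(\sigma)$ be the random color of $\sigma$, with order parameter $\tilde\gamma$. Let $Q$ be the conditional law of $(X,\sigma)$ given $(\mathbf G,\tilde c)$. Under $Q$ we have $\sigma\in\kappa_{\mathbf G}^{-1}(\tilde c)$, so Lemma~\ref{change}(i) applies.

For each fixed profile and $u\le3m$, the variable $\Lambda(u,\cdot)$ is $C\xi m$-concentrated under $P$. This follows from purity, an integration by parts and Lemma~\ref{basic}(ii); the term $\int cM\cdot dB$ has variance at most one. Moreover $P(\cdot\mid\Omega)\le2P$. Hence replacing the variables $\Lambda$ by their $P$-means costs at most $C|\cN|\xi m\le\eta r$. Averaging Lemma~\ref{change}(i) gives
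\begin{equation}\label{key}
\E_\nu\,\cU_{t-r}(H+\phi_{\mathbf G})\ge\cP_t(S,H,c)+\E_{\hat P}\Big[L_{t-r}(\tilde c)-L_t(c)-\frac{r\mathsf z}2-\cI_{\tilde\gamma}(Q)\Big]-2\eta r .
\end{equation}
Call the color \emph{near} if $d(\tilde c,c)\le\theta\ug\eta$, and \emph{far} otherwise.

For a near color, Lemma~\ref{kkt}(i),(iii) and a Taylor expansion in $t$ give
\[
L_{t-r}(\tilde c)-L_t(c)\ge\frac r2\int c-C(\eta+\eps)r .
\]
By monotonicity, $\tilde\gamma(s_j)\ge\gamma(q_j)-\ug\eta\ge(1-\eta)\gamma_{j+1}$. Write $D_j(Q)$ for the relative entropy of $Q$ with respect to $P$ on $\mathcal G_j$. For near colors we deduce
\[
\cI_{\tilde\gamma}(Q)\le\frac{D_0(Q)}{\ug}+\frac1{1-\eta}\sum_{j\ge1}\omega_jD_j(Q).
\]
Revealing the color adds at most $\log|\cN|$ to a mutual information, so $\E D_j(Q)\le D_j+\log|\cN|$. By \eqref{info},
\[
\E[\cI_{\tilde\gamma}(Q);\text{near}]\le r\sum_{j\ge1}\omega_je_j+C\eta r .
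\]

For a far color, $\|\tilde c-c\|_2$ is bounded below, by compactness of $\cC$. Lemma~\ref{kkt}(i) then gives
\[
L_{t-r}(\tilde c)-L_t(c)\ge\frac r2\int c+c_1m-Cr,
\]
where $c_1>0$ depends on $\eta$ and $\theta$ but not on $\eps$. Let $\mathcal L=\log(d\hat P/d(P\otimes\gN))$. Given $(X,\sigma)$, it has mean and variance at most $Cr$. For a color of probability $p$, the chain rule gives $\E[D(Q\|P)\mid\tilde c]\le\E[\mathcal L\mid\tilde c]+\log(1/p)$. Therefore
\[
\ug\,\E[\cI_{\tilde\gamma}(Q);\text{far}]\le\E[\mathcal L;\text{far}]+\log|\cN|\le Cr\,\hat P(\text{far})+o(r).
\]
For $\eps$ small, the gain $c_1m\hat P(\text{far})$ exceeds all the terms $Cr\hat P(\text{far})$.

Altogether, the expectation in \eqref{key} is at least
\[
r\Big(\frac12\int c-\frac{\mathsf z}2-\sum_{j\ge1}\omega_je_j-C\eta\Big)\ge-r\Big(\frac{\ug}2+C\eta\Big),
\]
by \eqref{budget} and \eqref{value}. With \eqref{choice} and $\eta$ small, this proves the proposition when $Z\ne\emptyset$.

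If $Z=\emptyset$, then $\lambda\le1+\ug+4\beta\theta$. Take $\hat P=P\otimes\gN$. Step 5 applies with $\mathsf z=1$ and $\E\,\cI_{\tilde\gamma}(Q)\le\log|\cN|/\ug$, and gives the same conclusion.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}\label{end}

Let $T$ now be an arbitrary nonempty Borel set. For a partition $(T_i)$ into at most $m$ sets, Gaussian concentration gives $\E\,\sv(T)\ge\min_i\E\,\sv(T_i)-\sqrt{2\log m}$. Proposition~\ref{lower} then yields $\E\,\sv(T)\ge\cE^\star(T)-o(\sqrt m)$.

For the converse, fix $\eta\in(0,1)$. Let $T_0\subseteq T$ be an $\eta$-net with $|T_0|\le e^{Am}$, where $A=\log(3/\eta)$. Take $\beta=A/\eta$, $\ug=\eta^2$, and $\tau\le1$ with $C_0\tau\le\eta$. Let $\eps\le\eta$ and $\cN$ be given by Proposition~\ref{step}. If $k<\eps m$, then $\E\,\sv(T)\le\sqrt{\eta m}$ and there is nothing to prove.

Otherwise split the $k$ rows into blocks of sizes in $[\eps m/3,\eps m]$. Starting from $H=0$ on $T_0$ and $t=k+\tau m$, draw each block from the law that Proposition~\ref{step} provides for the current $H$. To make this choice measurable, apply the proposition to the integer part of $H$, which costs at most $2$ per block. The resulting law $\nu$ of $G$ satisfies
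\[
D(\nu\|\gN)\le\eta^2m,\qquad\E_\nu\,\cU_{\tau m}(\phi_G)\ge\cU_{k+\tau m}(0)-2\eta^2m .
\]
By \eqref{small}, $\frac12\E_\nu\sv(T_0)^2\le-\cU_k(0)+O(\eta m)$, where $O(\cdot)$ now hides absolute constants. Since $\sv(T_0)$ is $1$-Lipschitz in $G$, the Gaussian transport--entropy inequality gives
\[
\E\,\sv(T)\le\E\,\sv(T_0)\le\E_\nu\sv(T_0)+\eta\sqrt{2m}.
\]
Hence $\frac12(\E\,\sv(T))^2\le-\cU_k(0)+O(\eta m)$.

Take a coloring of $T_0$ that attains $\cU_k(0)$, and give each point of $T$ the color of a nearest point of $T_0$. This defines a Borel partition $(T_c)_{c\in\cN}$ of $T$. Moving $\sigma$ by at most $\eta$ changes the value of a strategy in \eqref{width} by at most $2\eta\sqrt m$, because $c\le1$. So \eqref{zero} shows that every nonempty $T_c$ satisfies
\begin{equation}\label{star}
\sqrt k\,\cE_c(T_c)-\frac k2\|c\|_2^2\ge\frac12\big(\E\,\sv(T)\big)^2-O(\eta m).
\end{equation}
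By homogeneity, the left side is at most $\sqrt k\|c\|_2\,\cE(T_c)-\frac k2\|c\|_2^2\le\frac12\cE(T_c)^2$. Thus $\E\,\sv(T)\le\min_c\cE(T_c)+O(\sqrt{\eta m})$. The number of pieces depends only on $\eta$, and $\eta$ is arbitrary.\qed

\appendix
\section{Proofs of the lemmas}\label{appA}

\subsection{Proof of Lemma~\ref{basic}}

(i) It\^o's formula and the PDE give
\begin{equation}\label{ito}
d\Phi(s,Y_s)=\sqrt t\,c\,\nabla\Phi\cdot dB+\frac t2c'\big(\|u\|^2-\|u-\nabla\Phi\|^2\big)ds .
\end{equation}
Also $\Phi(1,x)=H(\sigma)+x\cdot\sigma-\beta^{-1}\log\pi_x(\sigma)$ for every $\sigma\in S$. Taking expectations gives \eqref{verif}, and taking $u=M$ gives \eqref{var}.

(ii) Let $J_s=\nabla^2\Phi(s,X_s)$. Differentiating the PDE shows that $dM=\sqrt t\,cJ\,dB$, and that $J_s+t\int_0^sc'J^2$ is a martingale. Since $J_1=\beta\Sigma_1$,
\[
J_s=\E\Big[\beta\Sigma_1+\int_s^1\gamma\,tc^2J^2\,\Big|\,\cF_s\Big],\qquad
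\Sigma_s=\E\Big[\Sigma_1+\int_s^1tc^2J^2\,\Big|\,\cF_s\Big].
\]
We have $q'=tc^2\E\,\mathrm{tr}J^2$ and $a'=\sqrt t\,c\,\E\,\mathrm{tr}J$. The first identity above gives $\E\,\mathrm{tr}J_s=\chi(s)$. The two identities together give $\ug\Sigma_s\preceq J_s$, and the covariance bound follows from $\int q'\le1$.

By \eqref{var}, $\cP_t$ is continuous at $t=0$ and locally Lipschitz for $t>0$. At a point of differentiability, its derivative is that of the value of the optimal strategy. This gives \eqref{dt}, whose right side is bounded in terms of $\beta$ and $c(1)$.\qed

\subsection{Proof of Lemma~\ref{change}}

By F\"ollmer's representation \cite{Leh13}, there is a progressive process $b$ such that $\tilde B=B-\int_0^\cdot b$ is a Brownian motion under $Q$, and $D_s=\frac12\E_Q\int_0^s\|b\|^2$. Moreover $\E_Q\log(\tilde\pi/\pi_{X_1})(\sigma)=D_+-D_1$. By \eqref{ito}, almost surely,
\begin{equation}\label{path}
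H(\sigma)+\Lambda(t,c)-\beta^{-1}\log\pi_{X_1}(\sigma)=\Psi_t(S,H,c).
\end{equation}

(i) Apply \eqref{verif} under $Q$, for the new parameters, with the Brownian motion $\tilde B$ and the control $u=M+b/(\sqrt{\tilde t}\,\tilde c\tilde\gamma)$. Then $Y_1=\sqrt{\tilde t}\int\tilde c\,dB+\tilde t\int\tilde c'M$, and
\[
\frac{\tilde t}2\tilde c'\|u\|^2=\frac{\tilde t}2\tilde c'\|M\|^2+\sqrt{\tilde t}\,\tilde c\,M\cdot b+\frac{\|b\|^2}{2\tilde\gamma}.
\]
Since $\E_Q\int\tilde cM\cdot b=\E_Q\int\tilde cM\cdot dB$, the claim follows from \eqref{path}.

(ii) Apply \eqref{verif} under $Q$, for the original parameters, with $\tilde B$ and $u_s=\E_Q[\sigma\mid\cF_s]$. Using \eqref{path} and writing $z=u-M$, we get
\[
\frac t2\,\E_Q\int c'\|z\|^2\le\sqrt t\,\E_Q\int c\,\|b\|\|z\|+\frac{D_+-D_1}\beta .
\]
Now use $\sqrt t\,c\|b\|\|z\|\le\frac t4c'\|z\|^2+\|b\|^2/\gamma$ and $tc'\ge m/C$.

(iii) Apply \eqref{verif} for $H$ to the Gibbs strategy of $H+\phi$, with its own control. By Girsanov's theorem, the right side equals $\cI_\gamma(Q)$. This gives the equality. The inequality follows from \eqref{var}.\qed

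\subsection{Proof of Lemma~\ref{tangent}}

Let $\delta(s)=q(s)-s$ and $h=l-\lambda$, so that $dh=-\gamma\,d\delta$. For $\theta\in[0,1]$ let $x_\theta=s+\theta\delta$, $c_\theta=1/(\lambda+\theta h)$ and $J(\theta)=\int c_\theta\,dx_\theta$. Note that $x_\theta$ is non-decreasing in $s$, and that $dc_\theta=\gamma c_\theta^2dx_\theta$. The lemma states that $J(1)\ge J(0)+J'(0)$, so it suffices to show that $J$ is convex. We have
\[
J''(\theta)=2\int c_\theta^3h^2dx_\theta-2\int c_\theta^2h\,d\delta .
\]
The function $z=2h\delta+\gamma\delta^2$ vanishes at $0$ and $1$. It satisfies $dz=2h\,d\delta+\delta^2d\gamma$ and $\gamma z=(h+\gamma\delta)^2-h^2$. Adding $0=\int d(c_\theta^2z)$ to the last display, we find
\[
J''(\theta)=2\int c_\theta^3(h+\gamma\delta)^2dx_\theta+\int c_\theta^2\delta^2d\gamma\ge0.
\]
This proves the lemma.\qed

\subsection{Proof of Lemma~\ref{finite}}

The Lipschitz bound holds for each strategy separately. Let $\|c\|_2\le1$, and put $\tilde c(s)=c((1-\eps)s)$. Then $\|\tilde c\|_2\le1$ and $\int\tilde c\ge\int c-\sqrt\eps$. Any strategy can be run on $[0,1-\eps]$ by Brownian scaling, with $\sigma$ revealed at time $1-\eps$. This shows that $w_c(S)\ge w_{\tilde c}(S)-\eps\sqrt m$. Hence $\cE_c(S)\le\cE_{\tilde c}(S)+2\sqrt{\eps m}$.

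By concavity, $\tilde\lambda\ge\eps\lambda(0)$ and $|\tilde\lambda'|\le\lambda(0)/\eps$. Also $\lambda(0)\ge1$. If $\lambda(0)\ge\eps^{-2}$, then $\tilde c\le\eps$, so $\cE_{\tilde c}(S)\le\eps\sqrt m$. Otherwise $\eps\le\tilde\lambda\le\eps^{-2}$, and $\tilde\gamma$ is monotone with values in $[0,\eps^{-3}]$. By Helly's theorem, these profiles form a totally bounded set for the norm in the statement. Take a finite net, and perturb its elements to make $\gamma$ continuous and positive, keeping $\|c\|_2\le1$.\qed

\subsection{Proof of Lemma~\ref{kkt}}

(i) Let $c_\theta=c+\theta(\tilde c-c)\in\cC$. The Gibbs strategy of $c_\theta$ has value $\cP_t(c_\theta)\ge\cP_t(c)$ at $c_\theta$, and value at most $\cP_t(c)$ at $c$. So the derivative of its value at $c$, in the direction $\tilde c-c$, is at least $-\frac{t\theta}2\|\tilde c-c\|_2^2$.

As $\theta\to0$ with $m$ fixed, this strategy becomes optimal for $c$. By \eqref{verif}, the Lipschitz continuity of $\nabla\Phi$ and Gronwall's lemma, its martingale converges to $M$ in $L^2(ds\,dP)$. Hence its functions $q$ and $a$ converge in $L^1$ to those of $P$. Since $\int(\tilde c-c)\,da=-\int a\,d(\tilde c-c)$, the directional derivative of $L_t$ at $c$ is nonnegative. This is (i).

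(ii) Let $\delta(s)=q(s)-s$ and $R(s)=\int_{(s,1]}\delta\,d\zeta$. Lemma~\ref{basic}(ii) gives $1+\chi-\lambda=-\gamma\delta-R$. A variation $\dot\gamma$ of the order parameter produces $\dot c(s)=-c(s)^2\int_s^1\dot\gamma$ and $\dot c'=\dot\gamma c^2+2\gamma c\dot c$. The corresponding variation of $L_t/t$ is
\[
\int\dot c\,c\,(1+\chi-\lambda)+\frac12\int\delta\,\dot c'=\int\dot\gamma\,\Gamma,\qquad
\Gamma(s):=\frac12c(s)^2\delta(s)+\int_0^sc^3R .
\]
We may vary $\zeta$ towards any measure of the same mass. By (i), every point of $\mathrm{supp}\,\zeta$ therefore minimizes $s\mapsto\int_s^1\Gamma$. So $\Gamma=0$ at support points in $(0,1)$. If $0$ is in the support, then $\Gamma(0)\le0\le\delta(0)$. If $1$ is in the support, then $\Gamma(1)\ge0\ge\delta(1)$. Consequently
\[
0\ge\int\Gamma\delta\,d\zeta=\frac12\int c^2\delta^2d\zeta+\int c^3R^2 .
\]
Thus $\delta=0$ on the support, $R=0$, and $\Gamma=\frac12c^2\delta$. For a support point $s$, minimality now reads $\int_s^{s+2x}c^2\delta\le0$. Since $q$ is non-decreasing and $q(s)=s$,
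\[
c(0)^2\,x\,(q(s+x)-s)\le\int_s^{s+2x}c(u)^2(q(u)-s)\,du\le\int_s^{s+2x}c(u)^2(u-s)\,du\le2x^2 .
\]

(iii) Twice the derivative is the right side of \eqref{dt}. Substituting $1+\chi=\lambda-\gamma\delta$, it equals $\int s\,dc(s)-c(1)=-\int c$.\qed

\subsection{Proof of Lemma~\ref{quiet}}

Consider any sequence of examples with $\upsilon\to0$. We may assume that $K$ and $j$ are fixed and that the schedules converge. Write $F_i^U=F_i(g\cdot U_0,\dots,g\cdot U_i)$. By the stability property, the normalizing constants of $\gN_U$ tend to one uniformly, and the functions $e^{F_i^U}$ are bounded in $L^p(\gN)$.

For $R>0$ let $\psi=\min(e^{F_{K+1}},R)$. Let $\bar\psi(y_0,\dots,y_j)$ be its average over independent Gaussian increments $y_i-y_{i-1}$, $i>j$, of variances $q_i-q_{i-1}$. Then $0\le\bar\psi\le e^{F_j}$, and
\[
\E_g\big(\E_U\psi^U-\bar\psi\big)^2=\E_{U,U'}\,\E_g\big[(\psi^U-\bar\psi)(\psi^{U'}-\bar\psi)\big].
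\]
The inner expectation is a bounded continuous function of the schedule and of the Gram matrix of $(U,U')$. This matrix converges in probability to one for which the two continuations after step $j$ are conditionally independent. There the inner expectation vanishes. So the left side tends to zero.

The $L^p$ bound shows that the $L^1$ norms of $e^{F_{K+1}^U}-\psi^U$ and $e^{F_j^U}-\bar\psi$ are asymptotically small when $R$ is large. Hence the density of $\E\,\gN_U$ is within $o(1)$ of $e^{F_j^U}$ in $L^1(\gN)$. By the $L^p$ bound again,
\[
D(\E\,\gN_U\|\gN)=\E_g\big[F_j^Ue^{F_j^U}\big]+o(1)=e_j+o(1),
\]
which proves the lemma.\qed

\section{Proofs of the consequences}\label{appB}

\subsection{Proof of Theorem~\ref{orbit}}

One inequality is Proposition~\ref{lower}. For the other, keep the notation of Section~\ref{end}; the case $k<\eps m$ is again trivial. Some piece $T_c$ has mass at least $1/|\cN|$ for the invariant probability measure on $T$. Take $N=\lceil|\cN|(Am+1)\rceil$ independent Haar elements $O_i$ of the group. By a union bound, the sets $O_iT_c$ cover $T_0$ with positive probability. Fix such a choice.

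By rotation invariance and monotonicity, each nonempty set $T_0\cap O_iT_c$ has $\cE_c$ at least $\cE_c(T_c)$. By \eqref{zero} and \eqref{union},
\[
\sqrt k\,\cE_c(T_0)\ge\sqrt k\,\cE_c(T_c)-\eta m-\log N/\ug .
\]
Also $\cE_c(T)\ge\cE_c(T_0)-2\eta\sqrt m$. So \eqref{star} holds with $T$ in place of $T_c$, and therefore $\E\,\sv(T)\le\cE(T)+O(\sqrt{\eta m})$.\qed

\subsection{Proof of Corollary~\ref{mesh}}

Take $V=\ker G$. With probability tending to one, the $k$ singular values of $G/\sqrt m$ lie in $[(1-\sqrt\rho)/2,3]$. On this event, $\sv(T_m)/\sqrt m$ and $\mathrm{dist}(T_m,V)$ are within constant factors of each other. Conclude by Theorem~\ref{main} and Gaussian concentration.\qed

\subsection{Proof of Corollary~\ref{laws}}

(i) Let $w_c(\mu)$ be the scalar analogue of \eqref{width}, with $\rho$ in place of $k$ and $Y\sim\mu$ in place of $\sigma$. It is continuous in $\mu$ for the Wasserstein distance $W_2$, by gluing couplings. Lemma~\ref{finite} holds for the scalar problem with the same proof. By Theorem~\ref{orbit} and Gaussian concentration, it suffices to show that $w_c(T_m)/\sqrt m\to w_c(\mu)$ for each fixed $c$.

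Take a strategy on $T_m$, and clip the coordinates of $\sqrt m\,\sigma$ to $[-R,R]$. Clipping does not increase conditional variances. It removes a vector of norm at most one with at most $m/R^2$ nonzero entries, and the set of such vectors has Gaussian width $O(\sqrt{m\log R}/R)$. Selecting a uniformly random coordinate at time $0$ gives a scalar strategy for the clipped law of $\mu_{y_m}$. Letting $m\to\infty$ and then $R\to\infty$, we get $\limsup w_c(T_m)/\sqrt m\le w_c(\mu)$.

Conversely, by a diagonal argument we can remove $o(m)$ coordinates of $\sqrt m\,y_m$ so that the empirical law of the others tends to $\mu$ in $W_2$. Keep the removed coordinates in fixed positions. In the other positions, run independent copies $Y_i$ of a scalar strategy, and arrange the remaining coordinates of $y_m$ in the order of the $Y_i$. On these positions, the resulting $\sigma\in T_m$ differs from $(Y_i/\sqrt m)$ by $o(1)$ in $L^2$. This gives the matching lower bound.

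(ii) Take $V=\ker G$. Every $\mu\in\mathfrak F_\rho$ is a weak limit of laws $\mu_{y_m}$. By (i) and the singular value bound above, some permutation of $y_m$ is within $o(1)$ of $V$, in probability. Its normalized projection on $V$ proves the first claim.

For the second claim, note that the laws with second moment at most one form a weakly compact set. Applying (i) along subsequences, we find $x>0$ with the following property: for $m$ large and every unit $y$ with $\mu_y\notin\mathcal O$, the set $T_y$ of permutations of $y$ satisfies $\E\,\sv(T_y)\ge x\sqrt m$.

Round the coordinates of $\sqrt m\,y$ to multiples of $m^{-1/4}$. Up to permutation there are at most $(m+1)^{2m^{3/4}+3}=e^{o(m)}$ outcomes. Choose one $y$ for each outcome that occurs. Gaussian concentration, a union bound and $\|G\|=O(\sqrt m)$ show that, with probability tending to one, $\sv(T_y)>0$ simultaneously for all unit $y$ with $\mu_y\notin\mathcal O$. None of these vectors then lies in $V$.\qed

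\end{document}
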